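# Heating up obstacles without symmetrization: an explicit barrier, the isocapacitory inequality and generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiev, Franken and Mukherjee study decision boundaries through an isocapacitory inequality, which bounds the relative volume of an error set in a ball by a power of its Brownian hitting probability. Their argument quotes two substantial results: the sharp capacity–volume inequality and a heat kernel bound for hitting probabilities. We give a short proof, with the same constant, that uses neither. We write down one function, made from the Newtonian potential of the obstacle and its gradient, and check that it lies below the hitting probability. No isoperimetric inequality, rearrangement, coarea formula or equilibrium measure is needed. We also show that the constant is optimal.

## 1 Introduction and background

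A set that fills a given fraction of a ball cannot be too hard to hit for a Brownian particle released at the centre. Georgiev, Franken and Mukherjee (2021), hereafter GFM, make this quantitative in their inequality (4) and Proposition A.3. That inequality underlies the saturation $\tau$ measured throughout their paper. GFM label no statement a theorem, and we take this inequality as their main result.

**Background on capacity and volume.** The proof in GFM (see also Georgiev & Mukherjee, 2018) has two stages. Volume is first bounded by capacity, through the Poincaré–Faber–Szegő inequality (Pólya & Szegő, 1951; Maz'ya, 2011, Section 2.2.3). Capacity is then bounded by a hitting probability, through Theorem 3.7 of Grigor'yan & Saloff-Coste (2002).

The geometric difficulty lies in the first stage. Its usual proofs rest on the sharp isoperimetric inequality and the coarea formula, or on a rearrangement inequality. Recent treatments also proceed by rearrangement (Gigli & Violo, 2026; Tang & Wang, 2026). Second moment arguments, as in Benjamini et al. (1995), are elementary but lose a constant factor.

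**Background on explicit barriers.** Ahlfors & Beurling (1950) bounded the analytic capacity of a planar set from below by testing with the Cauchy transform of its indicator. We follow their plan, with two known ingredients that we reprove in a few lines each.

- Lemma 3.2 is the truncated gradient estimate of Tkachev (2005; 2018, the display after (5)). Comparing with balls and using the mean value property are also his ideas.
- Lemma 3.3 is due to Stein & Weiss (1960).

The closest earlier work is Tkachev (2005). Answering a question of Gustafsson and Putinar, he builds a subharmonic function from the Riesz potential with kernel $|z|^{-n}$. His function could also serve as a barrier here. It requires his full inequality between three potentials and a profile defined by a nonlinear differential equation, and our barrier avoids both.

**Additional related work.** The Stein–Weiss exponent also governs the monotonicity formulas of Colding & Minicozzi (2012) and Agostiniani & Mazzieri (2016). Deng (2026) uses gradient estimates and explicit supersolutions to bound ratios of capacities. Wang & Zhang (2026) prove a mean-square Ahlfors–Beurling inequality. Our passage to finite time is a radial form of the classical last-exit argument (Port & Stone, 1978).

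## 2 Contributions, context and paper outline

1. We introduce the barrier $W$ in (4) below. It reduces the sharp volume bound to the mean value property, Cauchy–Schwarz and the concavity of a power. We have not found this barrier in the literature.
2. We pass to finite time by averaging over spheres, without introducing capacity.
3. We obtain the GFM constant for all radii and times, and prove that it cannot be improved.

The text is arranged as follows.

- (Section 3) The main statement, the barrier and the model case of a ball.
- (Section 4) The generalization bound of GFM, included for completeness. We do not treat their informal Propositions 3.1 and 5.2.
- (Appendices) All proofs. Subsections A.1–A.4 contain the entire proof of the main statement.

## 3 Motivation and main ideas

### 3.1 Obstacles seen by Brownian motion

**Notation.** Let $n\ge3$, let $|E|$ denote Lebesgue measure, and let $v_n$ be the volume of the unit ball. Under $\mathbb P_z$, the process $\omega$ is Brownian motion started at $z$ with generator $\Delta$, so $\omega(t)$ has covariance $2tI$. For a Borel set $E$ put

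$$
\psi_E(x,t)=\mathbb P_x\big[\omega(s)\in E\text{ for some }s\in[0,t]\big],
\qquad
\mu=\frac{|E\cap B(x,r)|}{|B(x,r)|}.
$$

For $b>0$ put

$$
Q(b)=\frac{\Gamma(\frac n2-1,\,b)}{\Gamma(\frac n2-1)},
\qquad\text{where}\quad \Gamma(a,b)=\int_b^\infty s^{a-1}e^{-s}\,ds .
$$

**Standard facts.** We use the strong Markov property, invariance under rotations and scaling, and two textbook facts (see Mörters & Peres, 2010).

- **(F1)** A particle at distance $s\ge r$ from a point reaches the sphere of radius $r$ about that point with probability $(r/s)^{n-2}$.
- **(F2)** Let $\Omega$ be bounded and open, with exit time $T$. If $F\in C(\overline\Omega)\cap C^2(\Omega)$ and $\Delta F\ge0$ in $\Omega$, then $F(z)\le\mathbb E_zF(\omega(T))$ for $z\in\Omega$. This is Itô's formula on an exhaustion of $\Omega$, and it needs no boundary regularity.

### 3.2 The isocapacitory inequality

**Proposition 3.1 (Main result).** *For every Borel set $E\subset\mathbb R^n$, every $x\in\mathbb R^n$ and all $r,t>0$,*

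$$
\psi_E(x,t)\ \ge\ Q\!\left(\frac{r^2}{4t}\right)\mu^{\frac{n-2}{n}}. \tag{1}
$$

*In particular, when $r^2=nt$,*

$$
\mu\le c_n\,\psi_E(x,t)^{\frac n{n-2}},
\qquad
c_n=\left(\frac{\Gamma(\frac n2-1)}{\Gamma(\frac n2-1,\frac n4)}\right)^{\frac n{n-2}}. \tag{2}
$$

Since $Q$ decreases, any upper bound on $r^2/t$ gives a constant depending only on that bound and on $n$. Thus (1) contains all of Proposition A.3 of GFM. For their saturation $\tau=\psi_E^{n/(n-2)}/\mu$, inequality (2) reads $\tau\ge1/c_n$.

**The choice of clock.** GFM compute $c_n$ with the heat kernel of $\Delta$, and we use the same convention. Their Definition 2 instead describes the motion with covariance $tI$. For that motion one replaces $t$ by $t/2$ in (1), so $n/4$ becomes $n/2$ in (2). Lemma 3.6 shows that this change is necessary.

### 3.3 The barrier

Let $K$ be compact with $|K|=v_n$, and let $h(z)$ be the probability under $\mathbb P_z$ of ever visiting $K$, time zero included. Define

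$$
u(z)=\frac1{v_n}\int_K\frac{dw}{|w-z|^{n-2}},
\qquad
V(z)=\frac1{v_n}\int_K\frac{w-z}{|w-z|^{n}}\,dw. \tag{3}
$$

Both are continuous on $\mathbb R^n$, since the kernels are locally integrable and $K$ is bounded. The function $u$ is positive. Outside $K$ it is harmonic and $\nabla u=(n-2)V$. The barrier is

$$
\boxed{\,W=\frac{|V|^{2\theta}-\theta u}{1-\theta},\qquad \theta=\frac{n-2}{2(n-1)}.\,} \tag{4}
$$

This choice of $\theta$ does two jobs. It makes both terms decay like $|z|^{2-n}$, and it makes the first term subharmonic.

**Lemma 3.2 (Tkachev).** *We have $|V|^2\le u$ on $\mathbb R^n$.*

**Lemma 3.3 (Stein–Weiss).** *We have $\Delta|V|^{2\theta}\ge0$ at every point outside $K$ where $V\ne0$.*

These two facts show that $W$ is a subsolution that never exceeds $1$.

**Lemma 3.4.** *We have $h\ge W$ on $\mathbb R^n$. Consequently $\liminf_{|z|\to\infty}|z|^{n-2}h(z)\ge1$.*

The limit of $|z|^{n-2}h(z)$ is the Newtonian capacity of $K$, normalized to be $1$ for the unit ball. So Lemma 3.4 also proves the Poincaré–Faber–Szegő inequality. It remains to move the starting point to the centre and impose the time limit.

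**Lemma 3.5.** *If $K\subset B(0,r)$, then*

$$
\psi_K(0,t)\ \ge\ Q\!\left(\frac{r^2}{4t}\right)r^{2-n}\,\liminf_{|z|\to\infty}|z|^{n-2}h(z).
$$

### 3.4 Model obstacles: balls

If $K$ is the closed unit ball, then outside $K$ we have $u=|z|^{2-n}$ and $|V|=|z|^{1-n}$. Hence $W=|z|^{2-n}=h$ there, and the barrier is exact. Small balls near $\partial B(x,r)$ show that the final estimate is sharp too.

**Lemma 3.6.** *For fixed $n,r,t$, the factor $Q(r^2/4t)$ in (1) cannot be increased.*

## 4 Generalization bounds from hitting probabilities

For a classifier $g$, let $E_g(y)$ be the set of inputs not assigned the label $y$, with ties counted as errors. Let $(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $D$. Write

$$
L_0(g)=\mathbb P_D[x\in E_g(y)],\qquad
\Psi_g(t)=\mathbb E_D\,\psi_{E_g(y)}(x,t),\qquad
\widehat\Psi_g(t)=\frac1m\sum_{i=1}^m\psi_{E_g(y_i)}(x_i,t).
$$

Following GFM, $g$ is an *$\eta$-compression* of $f$ if their hitting probabilities differ by less than $\eta$ at all sample points, labels and times.

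**Proposition 4.1 (GFM, Proposition 5.1).** *Fix $0\le t_1\le t_2$ and a family $\mathcal A$ of $N$ classifiers. With probability at least $1-1/N$, every $f$ and every $\eta$-compression $g\in\mathcal A$ of $f$ satisfy*

$$
L_0(g)\le\Psi_g(t_1)\le\widehat\Psi_f(t_2)+\eta+2\sqrt{\frac{\log N}{m}} .
$$

For $q$ parameters with $R$ values each, take $N=R^q$. The proof is the usual finite-class argument, as in Arora et al. (2018) and GFM, and we claim no novelty for it.

The two propositions combine. Since $\mu\le\mu^{(n-2)/n}$, for $t_1>0$ the error of $g$ under uniform input noise in a ball of radius $r$ is at most $\Psi_g(t_1)/Q(r^2/4t_1)$.

## Appendix A: The barrier and hitting estimates

### A.1 Two pointwise inequalities

**Proof of Lemma 3.2.** Translate so that the point in question is $0$, and put $a=V(0)$. We may assume $a\neq0$. Consider

$$
k(w)=\frac{2a\cdot w-|w|^2}{|w|^n}.
$$

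This function is harmonic away from $0$, being a linear combination of $|w|^{2-n}$ and its first derivatives. It is positive exactly on the open ball $B(a,|a|)$. Therefore

$$
2|a|^2-u(0)=\frac1{v_n}\int_Kk\ \le\ \frac1{v_n}\int_{B(a,|a|)}k=|a|^n\,k(a)=|a|^2 .
$$

Here the mean value property is applied on smaller concentric balls and extended by monotone convergence. Hence $|a|^2\le u(0)$. ∎

**Proof of Lemma 3.3.** Outside $K$, the field $V$ is the gradient of a harmonic function. Its components are therefore harmonic, and $H=DV$ is symmetric with trace zero. Let $\|H\|$ be the Frobenius norm.

Each eigenvalue $\lambda$ of $H$ is minus the sum of the others, so Cauchy–Schwarz gives $\lambda^2\le(n-1)(\|H\|^2-\lambda^2)$. Thus

$$
|HV|^2\le\tfrac{n-1}n\|H\|^2|V|^2.
$$

We have $\nabla|V|^2=2HV$, $\Delta|V|^2=2\|H\|^2$ and $2(1-\theta)=\frac n{n-1}$. Where $V\ne0$, the chain rule now gives

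$$
\Delta|V|^{2\theta}=2\theta\,|V|^{2\theta-4}\Big(\|H\|^2|V|^2-\tfrac n{n-1}|HV|^2\Big)\ge0. \qquad ∎
$$

### A.2 Comparison with the hitting probability

**Proof of Lemma 3.4.** By Lemma 3.2 and concavity,

$$
|V|^{2\theta}\le u^\theta\le1-\theta+\theta u,
$$

so $W\le1$ everywhere. Since $K$ is bounded and $|K|=v_n$, formula (3) gives $u\sim|z|^{2-n}$ and $|V|\sim|z|^{1-n}$ as $|z|\to\infty$. As $2\theta(n-1)=n-2$, it follows that

$$
|z|^{n-2}W(z)\to1. \tag{5}
$$

Fix $\varepsilon>0$. The set $\Omega=\{W>\varepsilon\}\setminus K$ is open, and it is bounded by (5). On $\Omega$ we have $V\ne0$, because $W$ and $u$ are positive there. So $W$ is smooth on $\Omega$, and $\Delta W\ge0$ by Lemma 3.3.

Every point of $\partial\Omega$ either lies in $K$, where $W\le1$, or satisfies $W=\varepsilon$. By (F2), for $z\in\Omega$,

$$
W(z)\le\mathbb P_z[\omega(T)\in K]+\varepsilon\le h(z)+\varepsilon .
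$$

Outside $\Omega$ the same bound holds, since there either $h=1$ or $W\le\varepsilon$. Let $\varepsilon\to0$ to get $h\ge W$, and then use (5). ∎

### A.3 From infinite to finite time

**Proof of Lemma 3.5.** Let $M(s)$ be the mean of $h$ over the sphere $\{|z|=s\}$, with $M(0)=h(0)$. A particle started at $0$ first meets this sphere at a uniformly distributed point. So $M(s)$ is the probability that it visits $K$ at or after that moment. In particular, $M$ is nonincreasing.

A particle started uniformly on the sphere of radius $s\ge r$ must reach the sphere of radius $r$ before it can visit $K$. If it does so, its arrival point is uniform by rotation invariance. Hence (F1) gives

$$
M(s)=(r/s)^{n-2}M(r)\quad(s\ge r),
\qquad\text{so}\qquad
M(r)\ge r^{2-n}\liminf_{|z|\to\infty}|z|^{n-2}h(z). \tag{6}
$$

Together with monotonicity, this shows that

$$
M(0)-M(s)\ge M(r)\big(1-(r/s)^{n-2}\big)_+\qquad\text{for all }s>0.
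$$

A path that visits $K$ does so by time $t$ or after time $t$. Thus $h(0)\le\psi_K(0,t)+\mathbb E_0h(\omega(t))$. The law of $\omega(t)$ is rotation invariant, so

$$
\psi_K(0,t)\ \ge\ \mathbb E_0\big[M(0)-M(|\omega(t)|)\big]\ \ge\ M(r)\,\mathbb E_0\Big(1-\frac{r^{n-2}}{|\omega(t)|^{n-2}}\Big)_+ . \tag{7}
$$

Put $\alpha=\frac n2-1$ and $b=r^2/4t$. The variable $|\omega(t)|^2/4t$ has density $s^\alpha e^{-s}/\Gamma(\alpha+1)$. One integration by parts gives

$$
\mathbb E_0\Big(1-\frac{r^{n-2}}{|\omega(t)|^{n-2}}\Big)_+
=\frac1{\Gamma(\alpha+1)}\int_b^\infty(s^\alpha-b^\alpha)e^{-s}\,ds
=\frac{\Gamma(\alpha,b)}{\Gamma(\alpha)}=Q(b). \tag{8}
$$

Combining (6), (7) and (8) proves the lemma. ∎

### A.4 Proof of Proposition 3.1

We may assume $\mu>0$ and $x=0$. By inner regularity of Lebesgue measure and monotonicity of $\psi$ in the set, it suffices to treat a compact set $K\subset B(0,r)$ of positive volume.

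Brownian scaling preserves $\psi$, $\mu$ and $r^2/t$, so we may also assume $|K|=v_n$. Then $\mu=r^{-n}$, and Lemmas 3.4 and 3.5 give

$$
\psi_K(0,t)\ge Q(r^2/4t)\,r^{2-n}=Q(r^2/4t)\,\mu^{\frac{n-2}n}.
$$

This is (1). Setting $r^2=nt$ and rearranging gives (2). ∎

### A.5 The model case

**Proof of Lemma 3.6.** Take $x=0$. Fix $t'>t$ and a point $c$ with $0<d=|c|<r$. For small $\varepsilon$, let $K=\overline B(c,\varepsilon)\subset B(0,r)$, so that $\mu^{(n-2)/n}=(\varepsilon/r)^{n-2}$. By (F1), the probability of ever visiting $K$ is

$$
h(z)=\varepsilon^{n-2}\max(\varepsilon,|z-c|)^{2-n}.
$$

We use Newton's formula: the mean of $|\cdot-c|^{2-n}$ over $\partial B(z,s)$ equals $\max(s,|z-c|)^{2-n}$. It shows that for every $z$ and every $s\ge t'-t$,

$$
\mathbb E_zh(\omega(s))\le\delta_\varepsilon:=\varepsilon^{n-2}\,\mathbb E_0|\omega(t'-t)|^{2-n},
$$

and $\delta_\varepsilon\to0$ as $\varepsilon\to0$.

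The probability of visiting $K$, but at no time $\ge t'$, is $h(0)-\mathbb E_0h(\omega(t'))$. The strong Markov property at the first visit therefore gives

$$
(1-\delta_\varepsilon)\,\psi_K(0,t)\le h(0)-\mathbb E_0h(\omega(t')).
$$

By monotone convergence, Newton's formula and (8), the right side divided by $\varepsilon^{n-2}$ tends to

$$
d^{2-n}-\mathbb E_0\max(d,|\omega(t')|)^{2-n}=d^{2-n}\,Q(d^2/4t').
$$

Hence

$$
\limsup_{\varepsilon\to0}\frac{\psi_K(0,t)}{\mu^{(n-2)/n}}\le(r/d)^{n-2}\,Q(d^2/4t').
$$

Let $d\uparrow r$ and $t'\downarrow t$. ∎

## Appendix B: The generalization bound

**Proof of Proposition 4.1.** Fix $g\in\mathcal A$ and let $Z=\psi_{E_g(y)}(x,t_1)\in[0,1]$, with $(x,y)\sim D$. Since $Z=1$ whenever $x\in E_g(y)$, we have $L_0(g)\le\mathbb EZ=\Psi_g(t_1)$.

For $\lambda\ge0$, the inequality $e^{-s}\le1-s+s^2/2$, valid for $s\ge0$, gives

$$
\mathbb Ee^{\lambda(\mathbb EZ-Z)}\le e^{\lambda\mathbb EZ}\big(1-\lambda\mathbb EZ+\lambda^2/2\big)\le e^{\lambda^2/2}.
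$$

By independence and Markov's inequality,

$$
\mathbb P\big[\Psi_g(t_1)-\widehat\Psi_g(t_1)>\lambda\big]\le e^{-m\lambda^2/2}.
$$

Take $\lambda=2\sqrt{(\log N)/m}$, so that the right side is $N^{-2}$, and sum over $g\in\mathcal A$. With probability at least $1-1/N$, every $g\in\mathcal A$ then satisfies $\Psi_g(t_1)\le\widehat\Psi_g(t_1)+\lambda$.

Finally, if $g$ is an $\eta$-compression of $f$, then

$$
\widehat\Psi_g(t_1)\le\widehat\Psi_f(t_1)+\eta\le\widehat\Psi_f(t_2)+\eta. \qquad ∎
$$
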